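\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[width=15cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{{\cal X}}
\newcommand{\I}{{\cal I}}
\newcommand{\J}{{\cal J}}
\newcommand{\E}{{\rm E}}
\newcommand{\fix}{{\rm fix}}
\newcommand{\seq}{{\rm seq}}

\begin{document}
\title{KL-optimum designs: worst-case power\\ and the gain from sequential sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
KL-optimality is motivated by the power of a test of a known model against a parametric rival. We compare the best fixed design with the best sequential design for this test, at a fixed level and with $n$ observations. The design and parameter spaces are compact, and moment and continuity conditions are assumed.
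When the KL-optimum design is unique, the term of order $\sqrt n$ in the logarithm of the worst-case type II error is found exactly for both classes of designs. If the least favourable prior is also unique, the two terms differ if and only if the optimum design can distinguish between rivals in the support of that prior.
For smooth problems with a non-degenerate saddle point and a unique optimum design the two terms agree. Nevertheless, fixed designs lose a number of observations of exact order $n^{1/3}$, unless the log-likelihood ratio has the same variance at all the support points. In that case, which covers normal errors with a common known variance, the loss is $O(\log n)$. Two stages are enough to obtain gains of these orders.
\end{abstract}

\section{Introduction}
An experimenter who must choose between two statistical models may fix all the experimental conditions in advance, or may select each of them after seeing the previous responses. The standard tools for the first strategy are the T-criterion of \cite{AF} and its extension to general response distributions, the KL-criterion of \cite{LTT}. Their theory and computation are developed in \cite{AMT,DGM,DT,Mog}, among others. The second strategy goes back to \cite{Chernoff} and \cite{BH}.

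The case for KL-optimality rests on power. Aletti, May and Tommasi \cite{AMT} present the KL-optimum design as the one with the best worst-case power, when a completely known model is tested against a parametric rival. This is true to first order: the type II error is $\exp(-nI^*+o(n))$, where $I^*$ is the maximum of the criterion. The first order does not tell us how many observations are lost by fixing the design in advance. Nor does it tell us whether the distinction between KL-regular and KL-singular designs, which governs the numerical analysis in \cite{AMT}, has a statistical consequence.

For two simple hypotheses and no design, the expansion of the error beyond the first order is due to Strassen \cite{Strassen}. With two simple hypotheses, a sequential choice of experiments does not change the exponent \cite{Hayashi}. The work closest to ours is by Kartik, Nayyar and Mitra. For finitely many rivals and experiments they found the first order term for sequential designs \cite{KNM22}, and for a homogeneous anomaly detection problem they gave a sequential rule which is optimal to second order \cite{KNM20}. Higher order terms with a random sample size, a different problem, are studied in \cite{Keener,LL}; see also the recent preprint \cite{Beyond}.

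We borrow two ideas from channel coding. One is the perturbation of a maximin distribution on the scale $n^{-1/2}$ \cite{Pol}. The other is the ``timid or bold'' play of \cite{WSA}, which gains a term of order $\sqrt n$ when two optimal input distributions have different variances. A cube root also appears, without feedback, for the exotic channels of \cite{PPV}, and in the maximum of a random walk with parabolic drift \cite{DS}.

The notation is given in Section~\ref{sect:frame}. In Section~\ref{sect:second} we assume that the KL-optimum design is unique and compute the term of order $\sqrt n$ for fixed and for sequential designs. The rival may be nonlinear and may have any number of closest members. When the least favourable prior is unique, we characterize the problems in which the two terms differ; in all of them the optimum design is KL-singular.
Section~\ref{sect:cube} treats smooth problems with a non-degenerate saddle point, and shows that the loss of fixed designs is $O(\log n)$, of order $n^{1/3}$, or of order $\sqrt n$. For a unique optimum design the cube root occurs whenever the variance of the log-likelihood ratio is not constant on the support. It cannot occur for T-optimality, and it shows that the extension to non-normal responses changes the statistical status of the optimum design. Section~\ref{sect:ex} contains examples, and Section~\ref{sect:end} a short discussion.

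\section{Framework and notations}\label{sect:frame}
Let $f_1(y|x)$ be the known model and $f_2(y|x;\theta)$ its rival. The condition $x$ belongs to a compact set $\X\subset\mathbb R^q$ and $\theta$ to a compact set $\Theta_2\subset\mathbb R^d$. The densities are jointly measurable and positive on a common Euclidean sample space, with respect to a $\sigma$-finite measure. Probabilities under the two models are denoted by $P_1$ and $P_\theta$. Put
\[
L(x,y,\theta)=\log\frac{f_1(y|x)}{f_2(y|x;\theta)},\qquad
\I(x,\theta)=\E_1[L(x,Y,\theta)\,|\,x],
\]
and let ${\cal C}(x,\theta,\theta')$ be the covariance of $L(x,Y,\theta)$ and $L(x,Y,\theta')$ under $f_1(\cdot|x)$. For a probability measure $\xi$ on $\X$, let
\[
\J(\xi,\theta)=\int_\X\I(x,\theta)\,\xi(dx),\qquad
I_{2,1}(\xi)=\min_{\theta}\J(\xi,\theta),\qquad I^*=\max_\xi I_{2,1}(\xi).
\]
A maximizer $\xi^*$ is a \emph{KL-optimum design}. As in \cite{AMT}, $\xi$ is \emph{KL-regular} if the set $\Omega_2(\xi)$ of minimizers of $\J(\xi,\cdot)$ has one element, and \emph{KL-singular} otherwise. The following assumption is in force throughout.

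\begin{assumption}\label{ass:1}
The functions $\I$ and ${\cal C}$ are continuous and $I^*>0$. There is a function $K(x,y)$, with $\sup_x\E_1[e^{aK(x,Y)}|x]<\infty$ for some $a>0$, such that
\[
|L(x,y,\theta)|\le K(x,y),\qquad |L(x,y,\theta)-L(x,y,\theta')|\le K(x,y)\,|\theta-\theta'|.
\]
\end{assumption}

For a probability measure $\pi$ on $\Theta_2$ and $w\in C(\Theta_2)$, write $\pi w=\int w\,d\pi$ and $\Psi(\pi)=\max_x\pi\I(x,\cdot)$. By the minimax theorem, for $\lambda>0$,
\begin{equation}\label{eq:minimax}
F_\lambda(w):=\max_\xi\min_\theta\big[w(\theta)+\lambda(\J(\xi,\theta)-I^*)\big]
=\min_\pi\big[\pi w+\lambda(\Psi(\pi)-I^*)\big].
\end{equation}
Taking $w=0$ gives $\min\Psi=I^*$. The minimizers of $\Psi$ form the set $\Pi^*$ of \emph{least favourable priors}. They are supported on $\Omega_2(\xi^*)$, because $I^*\le\pi\J(\xi^*,\cdot)\le\Psi(\pi)$. Since $\Psi$ is continuous on the weakly compact set of priors,
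\begin{equation}\label{eq:limit}
F_\lambda(w)\uparrow F(w):=\min_{\pi\in\Pi^*}\pi w\qquad\text{as }\lambda\to\infty.
\end{equation}
The functionals $F_\lambda$ and $F$ are $1$-Lipschitz in the supremum norm.

A \emph{sequential design} of size $n$ chooses each of $x_1,\dots,x_n$ from the previous observations, possibly with randomization. It is \emph{fixed} if it does not use the responses. Fix $\alpha\in(0,1)$, and let $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. Define
\[
E_n^{\seq}=-\log\,\inf\,\sup_{\theta\in\Theta_2}P_\theta(f_1\text{ is accepted}),
\]
where the infimum is over all sequential designs of size $n$ and all tests which reject $f_1$ with $P_1$-probability at most $\alpha$. Define $E_n^{\fix}$ in the same way with fixed designs. The \emph{loss} of fixed designs is the number of extra observations they need,
\[
k_n=\min\{k\ge0:\ E_{n+k}^{\fix}\ge E_n^{\seq}\}.
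\]

Let $\hat\xi_n=n^{-1}\sum_k\delta_{x_k}$ and define $S_n$, $W_n$ and $T_n$ by
\[
S_n(\theta)=\sum_{k\le n}L(x_k,y_k,\theta)=n\J(\hat\xi_n,\theta)+\sqrt n\,W_n(\theta),\qquad T_n=\min_\theta S_n(\theta).
\]
Under $P_1$, $\sqrt n\,W_n(\theta)$ is a sum of martingale differences. We write $K_k=K(x_k,y_k)$. The positive constants $c$ and $C$ depend neither on $n$ nor on the design, and $n$ is always large. ``With high probability'' (w.h.p.) means with $P_1$-probability at least $1-C/n$.

Fix an $n^{-2}$-net ${\cal N}\subset\Theta_2$ with at most $Cn^{2d}$ points. By Markov's inequality $\sum_kK_k\le n^2$ w.h.p., and hence
\begin{equation}\label{eq:net}
\min_{\theta\in{\cal N}}S_n(\theta)\le T_n+1\qquad\text{w.h.p.}
\end{equation}
A standard change of measure reduces the problem to the quantiles of $T_n$.

\begin{lemma}\label{lem:red}
Let $E_n$ refer to either class of designs.
\begin{enumerate}
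\item[(i)] If $P_1(T_n\ge t)\ge1-\alpha$ for some design in the class, then $E_n\ge t$.
\item[(ii)] If $P_1(T_n\ge t)\le1-\alpha-n^{-1/2}$ for every design in the class, then $E_n\le t+C\log n$.
\end{enumerate}
\end{lemma}
\begin{proof}
For any design, $dP_\theta/dP_1=e^{-S_n(\theta)}$. The test which accepts $f_1$ when $T_n\ge t$ therefore has type II error at most $e^{-t}$, which proves (i).

For (ii), take any test of level $\alpha$. The event that it accepts $f_1$ and $T_n<t$ has $P_1$-probability at least $n^{-1/2}$. By \eqref{eq:net}, for some $\theta\in{\cal N}$ the event that it accepts $f_1$ and $S_n(\theta)<t+1$ has $P_1$-probability at least $cn^{-2d-1/2}$. Its $P_\theta$-probability is at least $e^{-t-1}$ times as large.
\end{proof}
For fixed designs it is enough to check (ii) on non-random ones, by conditioning.

\section{The second order term}\label{sect:second}
In this section the KL-optimum design $\xi^*$ is assumed to be unique. Let $W$ be the centred Gaussian process on $\Theta_2$ with covariance $\int{\cal C}(x,\theta,\theta')\,\xi^*(dx)$. The next lemma shows in particular that it has a continuous version.

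\begin{lemma}\label{lem:clt}
\begin{enumerate}
\item[(i)] The laws of $W_n$ under $P_1$, for all $n$ and all designs, are tight in $C(\Theta_2)$.
\item[(ii)] If $\hat\xi_n\to\xi^*$ weakly, in probability, then $W_n$ converges in law to $W$.
\item[(iii)] There are numbers $\epsilon_n\to0$ such that every $\xi$ has a rounding $\xi'=n^{-1}\sum_{k\le n}\delta_{x_k}$ with $\sup_\theta|\J(\xi',\theta)-\J(\xi,\theta)|\le\epsilon_n/\sqrt n$.
\end{enumerate}
Parts (i) and (iii) do not use the uniqueness of $\xi^*$.
\end{lemma}
\begin{proof}
By Burkholder's inequality, $\E_1|W_n(\theta)|^p\le C_p$ and $\E_1|W_n(\theta)-W_n(\theta')|^p\le C_p|\theta-\theta'|^p$ for all $p\ge2$. With $p>d$, chaining gives (i) \cite[Theorem 2.2.4]{VW}. The predictable covariance of $W_n$ is $\int{\cal C}\,d\hat\xi_n$, so (ii) follows from (i) and the martingale central limit theorem.

For (iii), let $\xi$ depend arbitrarily on $n$. Split $\X$ into at most $n^{1/4}$ Borel cells whose largest diameter tends to zero. In each cell $A$ draw $\lfloor n\xi(A)\rfloor$ independent points from $\xi$ conditioned on $A$, and place the remaining points anywhere. Up to $O(n^{-1/4})$, the function $\sqrt n(\J(\xi',\cdot)-\J(\xi,\cdot))$ is a normalized sum of independent, centred, uniformly bounded and uniformly Lipschitz functions. This sum is tight as in (i). Its variance at each $\theta$ tends to zero, since $\I$ is uniformly continuous. Hence its supremum norm tends to zero in probability.
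\end{proof}

Let ${\cal H}=\{h\in C(\Theta_2):\pi h\le0\text{ for all }\pi\in\Pi^*\}$, and define
\[
p_{\seq}(t)=P\Big(\min_{\pi\in\Pi^*}\pi W\ge t\Big),\qquad
p_{\fix}(t)=\sup_{h\in{\cal H}}P\Big(\min_{\theta}[W(\theta)+h(\theta)]\ge t\Big).
\]
The set ${\cal H}$ describes how a small change of the design can move evidence from one rival to another. A fixed design must choose this transfer before $W$ is observed, whereas a sequential design can choose it afterwards.

\begin{theorem}\label{theo:second}
Let Assumption~\ref{ass:1} hold and let the KL-optimum design be unique. Then
\[
E_n^{\fix}=nI^*+q_{\fix}\sqrt n+o(\sqrt n),\qquad E_n^{\seq}=nI^*+q_{\seq}\sqrt n+o(\sqrt n),
\]
where $q_{\fix}=\sup\{t:p_{\fix}(t)\ge1-\alpha\}$ and $q_{\seq}=\sup\{t:p_{\seq}(t)\ge1-\alpha\}$. The second expansion is attained by a two-stage design.
\end{theorem}
\begin{proof}
Write $p$ and $q$ for either pair. We have $P(\min W\ge t)\le p_{\fix}(t)\le p_{\seq}(t)$, so $p(-\infty)=1$, $p(\infty)=0$ and $q$ is finite. Gaussian measures are log-concave \cite{Borell}, ${\cal H}$ is convex, and the two events above are defined by convex conditions on $(W,h,t)$. Hence $p$ is log-concave. It follows that $p(t)>1-\alpha$ for $t<q$, while $p(t)<1-\alpha$ for $t>q$.

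\emph{Upper bounds.} Let $t>q$ and $B_n=\{T_n\ge nI^*+t\sqrt n\}$. Let ${\cal A}_n\subset\X^n$ be the compact set of $n$-tuples with $I_{2,1}(\hat\xi_n)\ge I^*-n^{-1/4}$. It is not empty, by Lemma~\ref{lem:clt}(iii). Outside ${\cal A}_n$ we have $T_n\le nI^*-n^{3/4}+\sqrt n\sup|W_n|$. Therefore, by tightness,
\begin{equation}\label{eq:An}
P_1\big(B_n,\ (x_1,\dots,x_n)\notin{\cal A}_n\big)\to0\qquad\text{uniformly over the designs.}
\end{equation}

Modify a given design as follows. Use its proposal for $x_k$ as long as $(x_1,\dots,x_k)$ is the beginning of an element of ${\cal A}_n$. At the first failure, discard the proposal and complete the previous points to an element of ${\cal A}_n$. The new design always ends in ${\cal A}_n$, and it coincides with the old one whenever the old one does. By \eqref{eq:An}, it is enough to bound $P_1(B_n)$ for designs which end in ${\cal A}_n$. For these $\hat\xi_n\to\xi^*$, since $\xi^*$ is the only maximizer of a continuous function on a compact space. Thus $W_n$ converges in law to $W$.

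The function $h_n=\sqrt n(\J(\hat\xi_n,\cdot)-I^*)$ belongs to ${\cal H}$, and
\[
n^{-1/2}(T_n-nI^*)=\min_\theta[W_n(\theta)+h_n(\theta)]\le F(W_n).
\]
For sequential designs this gives $\limsup P_1(B_n)\le p_{\seq}(t)<1-\alpha$. For non-random designs $h_n$ is non-random. Convergence in the Prokhorov metric then gives $\limsup P_1(B_n)\le p_{\fix}(t')<1-\alpha$ for any $t'\in(q,t)$. These bounds hold along every sequence of designs, so Lemma~\ref{lem:red}(ii) applies.

\emph{Lower bound for fixed designs.} Let $t<t'<q_{\fix}$, and choose $h\in{\cal H}$ such that $P(\min(W+h)\ge t')>1-\alpha$. By \eqref{eq:limit}, $F_{\sqrt n}(-h)\to F(-h)\ge0$. Rounding a maximizer in \eqref{eq:minimax}, we obtain non-random designs with $h_n\ge h-o(1)$ uniformly on $\Theta_2$. Their criterion values tend to $I^*$, so $\hat\xi_n\to\xi^*$. By Lemma~\ref{lem:clt}(ii), $P_1(T_n\ge nI^*+t\sqrt n)>1-\alpha$ for large $n$, and Lemma~\ref{lem:red}(i) applies.

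\emph{Lower bound for sequential designs.} Let $m=\lfloor n^{3/4}\rfloor$. Take the first $n-m$ observations at a rounding of $\xi^*$. Then
\[
S_{n-m}\ge(n-m)I^*+\sqrt n\,W_n'-o(\sqrt n),\qquad W_n'=\sqrt{1-m/n}\;W_{n-m},
\]
and $W'_n$ converges in law to $W$. Choose the last $m$ conditions together, so as to maximize
\begin{equation}\label{eq:stage2}
\min_\theta\Big[S_{n-m}(\theta)+\sum_{k>n-m}\I(x_k,\theta)\Big].
\end{equation}
By Lemma~\ref{lem:clt}(iii), the maximum is at least $nI^*+\sqrt n\,F_{m/\sqrt n}(W_n')-o(\sqrt n)$. By Lemma~\ref{lem:clt}(i), $T_n$ differs from it by $O_P(\sqrt m)$. Since $m/\sqrt n\to\infty$, for every $\lambda$ and all $t<t'<q_{\seq}$,
\[
\liminf P_1(T_n\ge nI^*+t\sqrt n)\ge P(F_\lambda(W)>t').
\]
As $\lambda\to\infty$ the right-hand side tends to $P(F(W)>t')>1-\alpha$. Lemma~\ref{lem:red}(i) completes the proof.
\end{proof}

It follows that $k_n=(q_{\seq}-q_{\fix})\sqrt n/I^*+o(\sqrt n)$. We now decide when the coefficient is zero.

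\begin{corollary}\label{cor:iff}
In the setting of Theorem~\ref{theo:second}, suppose that the least favourable prior $\pi$ is unique. Let $\Omega^*$ be its support and $\sigma^2$ the variance of $\pi W$. Then $q_{\seq}=-z\sigma$. Moreover, $q_{\fix}=q_{\seq}$ if and only if the joint distribution $f_2(y|x;\theta)\,\xi^*(dx)$ is the same for all $\theta\in\Omega^*$.
\end{corollary}
\begin{proof}
The first statement is immediate. If the joint distributions coincide, then $W=\pi W$ on $\Omega^*$. The functions $h=j\,{\rm dist}(\cdot,\Omega^*)$ belong to ${\cal H}$, and $\min(W+h)\uparrow\pi W$ as $j\to\infty$. Hence $q_{\fix}=q_{\seq}$.

Conversely, let $q_{\fix}=q_{\seq}=q$, and let $W'$ be an independent copy of $W$. For $t<q$ there is $h\in{\cal H}$ such that $W+h\ge t$ everywhere with probability at least $1-\alpha$. If this holds for both $W$ and $W'$, it holds for their pointwise minimum, and then $\pi(W\wedge W')\ge t$. Letting $t\uparrow q$,
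\begin{equation}\label{eq:lattice}
P\big(\pi(W\wedge W')\ge q\big)\ge(1-\alpha)^2.
\end{equation}

Suppose that $\sigma=0$. Then $q=0$ and $\pi(W\wedge W')=-\frac12\pi|W-W'|$, so \eqref{eq:lattice} forces $W(\theta)$ to have variance zero for $\theta\in\Omega^*$. A log-likelihood ratio which is constant in $y$ is zero. This gives $I^*=0$, which is excluded. Thus $\sigma>0$.

The event in \eqref{eq:lattice} is contained in $\{\pi W\ge q,\ \pi W'\ge q\}$, which has probability $(1-\alpha)^2$. So the two events agree almost surely. The topological support of the law of $W$ is a closed linear subspace ${\cal E}$ of $C(\Theta_2)$. Therefore
\[
\pi(w\wedge w')\ge q\qquad\text{for all }w,w'\in{\cal E}\text{ with }\pi w\ge q,\ \pi w'\ge q;
\]
this follows first for $\pi w,\pi w'>q$, and then by continuity. In particular, if $\pi w=\pi w'=q$ then $w=w'$ on $\Omega^*$. Fix $s\in{\cal E}$ with $\pi s=1$. Comparing $w+(q-\pi w)s$ with $qs$ shows that $w=(\pi w)s$ on $\Omega^*$ for every $w\in{\cal E}$. The choice $w=qs$, $w'=(q+1)s$ gives $\pi(s\wedge0)\ge0$, so $s\ge0$ on $\Omega^*$.

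Fix $\theta_0\in\Omega^*$ with $s(\theta_0)>0$. For $\theta\in\Omega^*$ we have shown that $W(\theta)=uW(\theta_0)$ with a constant $u\ge0$. Hence $\bar L=L-\I$ satisfies $\bar L(x,y,\theta)=u\bar L(x,y,\theta_0)$ almost surely under $f_1(y|x)\xi^*(dx)$. Since $\E_1[e^{-L}|x]=1$, we have $\I=\log\E_1[e^{-\bar L}|x]$. The convex function
\[
\Lambda(u)=\int\log\E_1\big[e^{-u\bar L(x,Y,\theta_0)}\,\big|\,x\big]\,\xi^*(dx)
\]
thus satisfies $\Lambda(0)=0$ and $\Lambda(u)=\Lambda(1)=I^*>0$. This forces $u=1$, and so $L(x,y,\theta)=L(x,y,\theta_0)$ almost surely.
\end{proof}

If the unique optimum design is KL-regular, then $\Pi^*$ consists of one point mass, and $k_n=o(\sqrt n)$. The next section finds the order of this remaining loss.

\section{Saddle points and the cube root}\label{sect:cube}
We no longer assume that the optimum design is unique. For a point $\theta^*\in\Theta_2$, put
\[
\psi(x)=\I(x,\theta^*)-I^*,\qquad g(x)=\nabla_\theta\I(x,\theta^*),\qquad v(x)={\cal C}(x,\theta^*,\theta^*).
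\]

\begin{assumption}\label{ass:2}
There are a KL-optimum design $\xi^*$ with finite support $\{x_1^*,\dots,x_r^*\}$ and an interior point $\theta^*$ of $\Theta_2$ with the following properties.
\begin{enumerate}
\item[(a)] On a fixed neighbourhood of $\theta^*$, $L$ is twice continuously differentiable in $\theta$, with second derivatives bounded by $K(x,y)$. The functions $g$ and $v$ are Lipschitz on $\X$.
\item[(b)] $\psi(x)\le-c\min_i|x-x_i^*|^2$ for all $x\in\X$.
\item[(c)] With $\rho(\theta)=(\J(\xi^*,\theta)-I^*)^{1/2}$, for all $i$, $y$ and $\theta$,
\begin{align*}
|L(x_i^*,y,\theta)-L(x_i^*,y,\theta^*)|&\le CK(x_i^*,y)\,\rho(\theta),\\
|\I(x_i^*,\theta)-I^*-g(x_i^*)^T(\theta-\theta^*)|&\le C\rho(\theta)^2.
\end{align*}
\end{enumerate}
\end{assumption}

Condition (b) is the inequality of the equivalence theorem, with non-degenerate maxima. It implies that $\theta^*\in\Omega_2(\xi^*)$, that $\psi(x_i^*)=0$ and $\int g\,d\xi^*=0$, and that every optimum design is supported on the $x_i^*$.

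Given (a) and (b), condition (c) holds if $\xi^*$ is KL-regular and $\J(\xi^*,\cdot)$ has a non-singular Hessian at $\theta^*$, because then $\rho(\theta)\ge c|\theta-\theta^*|$. It also holds for normal, logistic and Poisson regression with the canonical link, even if the information matrix of $\xi^*$ is singular. There $\rho^2$ is comparable to the sum of the squared changes of the linear predictor at the $x_i^*$.

Each $v(x_i^*)$ is positive, since $I^*>0$. Let
\[
V(\xi)=\int v\,d\xi,\qquad V=V(\xi^*),\qquad e_n=nI^*-z\sqrt{nV}.
\]

\begin{theorem}\label{theo:cube}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold.
\begin{enumerate}
\item[(i)] If $v$ is constant on the support of $\xi^*$, then
\[
E_n^{\fix}=e_n+O(\log n),\qquad E_n^{\seq}=e_n+O(\log n),
\]
and $k_n=O(\log n)$.
\item[(ii)] Suppose that $v$ is not constant on the support of $\xi^*$, but $V(\xi)=V$ for all KL-optimum designs, as happens when $\xi^*$ is unique. Then
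\[
E_n^{\fix}=e_n+O(\log n),\qquad e_n+cn^{1/3}\le E_n^{\seq}\le e_n+Cn^{1/3},
\]
and $k_n$ is of exact order $n^{1/3}$.
\item[(iii)] If $V(\xi)$ is not the same for all KL-optimum designs, then $E_n^{\seq}-E_n^{\fix}$ and $k_n$ are of exact order $\sqrt n$.
\end{enumerate}
In cases (i) and (ii) the expansion of $E_n^{\fix}$ is attained by rounding the weights of $\xi^*$. In cases (ii) and (iii) a gain of the stated order is attained in two stages.
\end{theorem}

Case (ii) has a simple explanation. An experimenter who is just short of the critical value can move the last $m$ observations to a support point with a larger variance. This is worth a multiple of $\sqrt m$. The rival then refits itself to the unbalanced design, at a cost of order $m^2/n$. The two effects balance when $m$ is of order $n^{2/3}$.

We need a form of Bernstein's inequality. Let $X_k$ be martingale differences under $P_1$ with $|X_k|\le\gamma_k(1+K_k)$, where $\gamma_k\in[0,C]$ is known before $y_k$ is observed. By Assumption~\ref{ass:1}, the conditional mean of $e^{\lambda X_k}$ is at most $e^{C\lambda^2\gamma_k^2}$ for small $\lambda>0$. Hence for every $\kappa>0$ there is $\lambda>0$ with
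\begin{equation}\label{eq:bern}
P_1\Big(\sum_kX_k\ge\kappa\sum_k\gamma_k^2+t\Big)\le e^{-\lambda t},\qquad t\ge0.
\end{equation}
Applied to $\pm(n^{-1}\log n)^{1/2}X_k$, this gives $|\sum_kX_k|\le C\sqrt{n\log n}$ w.h.p. Put
\[
\zeta_k=L(x_k,y_k,\theta^*)-\I(x_k,\theta^*),\qquad Z_n=\sum_{k\le n}\zeta_k,\qquad D_n=\sum_{k\le n}(v(x_k)-V),
\]
so that
\begin{equation}\label{eq:Sstar}
T_n\le S_n(\theta^*)=nI^*+Z_n-\sum_k|\psi(x_k)|.
\end{equation}

\begin{lemma}\label{lem:lower}
Let $\xi=(1-\eta)\xi'+\eta\xi^*$, where $\xi'$ is KL-optimum and $0<\eta\le1$. Consider a non-random design on the $x_i^*$ whose numbers of replications differ from $n\xi(\{x_i^*\})$ by at most $m$. Then, with constants depending on $\eta$,
\[
T_n\ge nI^*+Z_n-Cm^2/n-C\log n\qquad\text{w.h.p.}
\]
\end{lemma}
\begin{proof}
We have $\J(\xi,\theta)-I^*\ge\eta\rho(\theta)^2$. By Assumption~\ref{ass:2}(c), the mean of $S_n(\theta)-S_n(\theta^*)$ is at least
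\[
\eta n\rho(\theta)^2-Cm\rho(\theta)\ge\tfrac12\eta n\rho(\theta)^2-Cm^2/n.
\]
The centred summands are bounded by $C\rho(\theta)(1+K_k)$. By \eqref{eq:bern} and a union bound, w.h.p.\ their sum is at least $-\frac12\eta n\rho(\theta)^2-C\log n$ for all $\theta\in{\cal N}$. Now use \eqref{eq:net} and $S_n(\theta^*)=nI^*+Z_n$.
\end{proof}
The lemma also applies to a two-stage design which ends in one of two such designs: generate the responses for both, and add the two exceptional probabilities.

\begin{lemma}\label{lem:upper}
In cases (i) and (ii) of Theorem~\ref{theo:cube}, every sequential design satisfies
\[
T_n\le nI^*+Z_n-cD_n^2/n+C\log n\qquad\text{w.h.p.}
\]
\end{lemma}
\begin{proof}
Let $\sum_iu_i=0$ and $\sum_iu_ig(x_i^*)=0$. By Assumption~\ref{ass:2}(c), $|\sum_iu_i\I(x_i^*,\theta)|\le C|u|\rho(\theta)^2$. Adding a small multiple of $u$ to the weights of $\xi^*$ therefore gives an optimum design, and so $\sum_iu_iv(x_i^*)=0$. By linear algebra, $v(x_i^*)=b_0+b^Tg(x_i^*)$ for some number $b_0$ and vector $b$. Integration with respect to $\xi^*$ gives $b_0=V$. Conditions (a) and (b) now yield
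\begin{equation}\label{eq:affine}
|v(x)-V-b^Tg(x)|^2\le C|\psi(x)|,\qquad x\in\X,
\end{equation}
where we may take $b=0$ in case (i). With $G_n=\sum_kg(x_k)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:D}
D_n^2/n\le C\Big(|G_n|^2/n+\sum_k|\psi(x_k)|\Big).
\end{equation}

W.h.p.\ we have $\sum_kK_k\le Cn$ and $|\nabla S_n(\theta^*)-G_n|\le C\sqrt{n\log n}$. On this event, evaluate $S_n$ at $\theta^*-\kappa\nabla S_n(\theta^*)/n$, with a small constant $\kappa>0$. By Taylor's formula,
\[
T_n\le S_n(\theta^*)-\frac{\kappa}{2n}|\nabla S_n(\theta^*)|^2\le S_n(\theta^*)-\frac{\kappa}{4n}|G_n|^2+C\log n.
\]
The result follows from \eqref{eq:Sstar} and \eqref{eq:D}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:cube}]
\emph{Step 1: the rounded optimum design.} Round the numbers $n\xi^*(\{x_i^*\})$ to neighbouring integers with sum $n$. Then $Z_n$ has variance $nV+O(1)$. By the Berry--Esseen theorem, $P_1(Z_n\ge-z\sqrt{nV}-C)\ge1-\alpha+n^{-1/2}$ for a large $C$. Lemmas~\ref{lem:lower} and~\ref{lem:red}(i) give $E_n^{\fix}\ge e_n-C\log n$ in all three cases.

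In Steps 2--4 we prove, uniformly over a class of designs, that
\begin{equation}\label{eq:goal}
P_1(T_n\ge e_n+t)\le\Phi\Big(z-\frac{t}{\sqrt{2nV}}\Big)+\frac{Ca_n}{\sqrt n},\qquad t\ge0,
\end{equation}
with $a_n=\log n$ or $a_n=n^{1/3}$. If $t$ is a large multiple of $a_n$, the right-hand side is at most $1-\alpha-n^{-1/2}$. By Lemma~\ref{lem:red}(ii), \eqref{eq:goal} implies $E_n\le e_n+Ca_n$.

\emph{Step 2: fixed designs in cases (i) and (ii).} For a non-random design, $Z_n$ is a sum of independent variables with variance $s^2=nV+D_n$. By Lemma~\ref{lem:upper}, up to probability $C/n$ the event in \eqref{eq:goal} implies
\[
Z_n\ge-z\sqrt{nV}+t+cD_n^2/n-C\log n.
\]
If $|D_n|>nV/2$, this has probability $O(1/n)$ by Chebyshev's inequality. Otherwise, note that
\[
|z|\,|s-\sqrt{nV}|\le|z|\,|D_n|/\sqrt{nV}\le cD_n^2/n+C.
\]
Hence $Z_n\ge-zs+t-C\log n$, and the Berry--Esseen theorem gives \eqref{eq:goal} with $a_n=\log n$.

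\emph{Step 3: sequential designs in case (i).} Put $\tilde\zeta_k=\zeta_k\sqrt{V/v(x_k)}$ if $v(x_k)\ge V/2$. Otherwise let $\tilde\zeta_k=\pm\sqrt V$, with an independent fair sign. By \eqref{eq:affine} with $b=0$, in both cases
\[
|\zeta_k-\tilde\zeta_k|\le C|\psi(x_k)|^{1/2}(1+K_k).
\]
By \eqref{eq:bern}, $\sum_k(\zeta_k-\tilde\zeta_k)\le\sum_k|\psi(x_k)|+C\log n$ w.h.p. Together with \eqref{eq:Sstar}, this gives $T_n\le nI^*+\sum_k\tilde\zeta_k+C\log n$ w.h.p.

We use the following consequence of \cite[Theorem 1]{EO}. If $n$ martingale differences have conditional variances equal to a constant $V$, and conditional third absolute moments bounded by a constant, then the distribution function of their sum is within $Cn^{-1/2}\log n$ of that of $N(0,nV)$, where $C$ depends only on the two constants. This applies to the $\tilde\zeta_k$ and gives \eqref{eq:goal} with $a_n=\log n$.

\emph{Step 4: upper bound for sequential designs in case (ii).} We construct the experiment from a standard Brownian motion $B$ by Skorokhod's embedding \cite[Theorem 37.6]{Bill}. Let $\tau_0=0$. Once $x_k$ is chosen, run $B$ from $\tau_{k-1}$ to a stopping time $\tau_k$ such that the increment has the conditional law of $\zeta_k$. The duration $\tau_k-\tau_{k-1}$ has conditional mean $v(x_k)$ and bounded conditional second moment. Then draw $y_k$ from its conditional law given $x_k$ and $\zeta_k$, using independent randomization.

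Thus $Z_n=B(\tau_n)$ and $\E_1(\tau_n-N-D_n)^2\le Cn$, where $N=nV$. Outside an event of probability $Cn^{-1/3}$ we have $(\tau_n-N)^2\le2D_n^2+2n^{4/3}$. Lemma~\ref{lem:upper} then gives, for some $c_0>0$,
\begin{equation}\label{eq:parabola}
T_n\le nI^*+\sup_{u\ge0}\big[B(u)-3c_0(u-N)^2/n\big]+Cn^{1/3}.
\end{equation}
The right-hand side does not depend on the design.

The process $B^\circ(u)=B(u)-\min(u/N,1)B(N)$ is independent of $B(N)$, and
\[
|B(u)-B(N)-B^\circ(u)|\le\frac{|u-N|\,|B(N)|}{N}\le c_0\frac{(u-N)^2}{n}+C\frac{B(N)^2}{n}.
\]
So the supremum in \eqref{eq:parabola} is at most $B(N)+R+CB(N)^2/n$, where
\[
0\le R:=\sup_{u\ge0}\Big[B^\circ(u)-2c_0\frac{(u-N)^2}{n}\Big]
\le\sup_{u\ge0}\Big[B(u)-B(N)-c_0\frac{(u-N)^2}{n}\Big]+C\frac{B(N)^2}{n}.
\]
Substitute $u-N=n^{2/3}w$. By Brownian scaling, the last supremum is stochastically at most $n^{1/3}\sup_{w\in\mathbb R}[\tilde B(w)-c_0w^2]$, where $\tilde B$ is a two-sided Brownian motion. Hence $\E R\le Cn^{1/3}$. Since $R$ is independent of $B(N)$, for every $x$
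\[
P(B(N)+R\ge x)\le P(B(N)\ge x)+\frac{\E R}{\sqrt{2\pi N}}.
\]
Also $B(N)^2/n\le C\log n$ w.h.p. This proves \eqref{eq:goal} with $a_n=n^{1/3}$.

\emph{Step 5: lower bound for sequential designs in case (ii).} Choose support points $x'$, $x''$ with variances $v'<v''$. For $\delta,\kappa\in(0,1]$, put
\[
m=\lfloor\delta n^{2/3}\rfloor,\qquad u=-z\sqrt{nV}+\kappa\sqrt m.
\]
Order the design of Step 1 so that its last $m$ observations are at $x'$. By the Berry--Esseen theorem,
\[
P_1(Z_n\ge u)\ge1-\alpha-C_1\kappa\sqrt{m/n}-C/\sqrt n.
\]
Now change the rule: if $Z_{n-m}<u$, take the last $m$ observations at $x''$. Write $Z_{n-m}=u-w\sqrt m$. For $w>0$ the change increases the conditional probability of $\{Z_n\ge u\}$ by at least
\[
\Phi(-w/\sqrt{v''})-\Phi(-w/\sqrt{v'})-C/\sqrt m.
\]
The difference of the first two terms is positive, and it is bounded away from zero for $w\in[1,2]$. Again by the Berry--Esseen theorem, $P_1(1\le w\le2)\ge c\sqrt{m/n}$. So the new design satisfies
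\[
P_1(Z_n\ge u)\ge1-\alpha+(c_1-C_1\kappa)\sqrt{m/n}-C/\sqrt m,
\]
where $c_1$ and $C_1$ do not depend on $\delta$ or $\kappa$. Fix $\kappa<c_1/C_1$. The second term is then positive and of order $n^{-1/6}$, while the last is of order $n^{-1/3}$. Lemmas~\ref{lem:lower} and~\ref{lem:red}(i) give
\[
E_n^{\seq}\ge e_n+\kappa\sqrt m-Cm^2/n-C\log n=e_n+\big(\kappa\sqrt\delta-C\delta^2-o(1)\big)n^{1/3}.
\]
The coefficient is positive for small $\delta$.

\emph{Step 6: case (iii).} This is the mechanism of \cite{WSA}. Let $V_-<V_+$ be the extreme values of $V(\xi)$ over the optimum designs, attained at $\xi_-$ and $\xi_+$. Let $q=\max_\pm(-z\sqrt{V_\pm})$, attained at $\xi_0\in\{\xi_-,\xi_+\}$ with variance $V_0$.

The proof of \eqref{eq:An} did not use uniqueness, and every limit of designs in ${\cal A}_n$ is optimum. By \eqref{eq:Sstar} and the central limit theorem, non-random designs therefore satisfy
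\[
\limsup P_1(T_n\ge nI^*+t\sqrt n)\le\max_\pm\Phi(-t/\sqrt{V_\pm})<1-\alpha\qquad\text{for }t>q.
\]
Thus $E_n^{\fix}\le nI^*+q\sqrt n+o(\sqrt n)$.

Next use $\xi_0$ for the first $\lfloor n/2\rfloor$ observations. For the others use $\xi_+$ if $Z_{\lfloor n/2\rfloor}<t\sqrt n$, and $\xi_-$ otherwise. Then
\[
P_1(Z_n\ge t\sqrt n)\to\E\max_\pm\Phi\Big(\frac{U-t}{\sqrt{V_\pm/2}}\Big),\qquad U\sim N(0,V_0/2).
\]
At $t=q$ the limit is strictly larger than $\E\,\Phi\big((U-q)/\sqrt{V_0/2}\big)=1-\alpha$. By continuity it remains larger than $1-\alpha$ for some $t>q$, after each $\xi_\pm$ is replaced by $(1-\eta)\xi_\pm+\eta\xi^*$ with a small $\eta>0$. Lemmas~\ref{lem:lower} and~\ref{lem:red}(i) give $E_n^{\seq}\ge nI^*+t\sqrt n-C\log n$. On the other hand, \eqref{eq:Sstar}, Chebyshev's inequality and Lemma~\ref{lem:red}(ii) give $E_n^{\seq}\le nI^*+C\sqrt n$. With Step 1, this proves the claim on $E_n^{\seq}-E_n^{\fix}$.

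In each case, the statement on $k_n$ follows by applying the bounds for $E^{\fix}$ at $n+k$, since their leading term increases by $kI^*$.
\end{proof}

\section{Examples and practical aspects}\label{sect:ex}

\subsection{A cubic against a quadratic}
Consider the benchmark of \cite{AMT}. On $\X=[-1,1]$, the known predictor $\eta_1$ is a cubic with leading coefficient $b>0$, and the rival predictor $\eta_2$ is a quadratic with coefficients in a large ball. Write $u=\eta_1-\eta_2$.

For normal responses with means $\eta_1$, $\eta_2$ and a common known variance, $v(x)=2\,\I(x,\theta^*)$. This identity holds for any mean functions. Hence every T-optimality problem which satisfies Assumptions~\ref{ass:1} and~\ref{ass:2} falls under case (i) of Theorem~\ref{theo:cube}.

Now let the responses be exponential with means $e^{\eta_1}$ and $e^{\eta_2}$. Then
\[
L=-u+(e^u-1)\,ye^{-\eta_1},\qquad \I=e^u-1-u,\qquad v=(e^u-1)^2.
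\]
Choose $\theta^*$ so that
\[
u(x)=u_0+\frac b4(4x^3-3x),\qquad e^{u_0}=\frac{b/4}{\sinh(b/4)}.
\]
At $-1,-\frac12,\frac12,1$ the function $u$ takes alternately its extreme values $u_\mp=u_0\mp b/4$. Since $e^{u_+}-e^{u_-}=u_+-u_-$, the divergence is the same at the four points, and $u_-<0<u_+$. Let $\xi^*$ have weights at these points proportional to
\[
\frac1{1-e^{u_-}},\qquad\frac2{e^{u_+}-1},\qquad\frac2{1-e^{u_-}},\qquad\frac1{e^{u_+}-1}.
\]
Here $g(x)=-(e^{u(x)}-1)(1,x,x^2)^T$, so $\int g\,d\xi^*=0$. The function $\J(\xi^*,\cdot)$ is strongly convex on the ball. Hence $(\xi^*,\theta^*)$ is a saddle point and $\xi^*$ is a KL-regular optimum design. It is unique, because $\int g\,d\xi=0$ determines the weights. The extrema of the Chebyshev polynomial are non-degenerate, so Assumption~\ref{ass:2} holds. Finally,
\[
e^{u_+}+e^{u_-}=\frac b2\coth\frac b4>2,
\]
so the two values of $v$ on the support differ. For every $b>0$, fixed designs lose a number of observations of order $n^{1/3}$.

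\subsection{Two singular designs}
The logistic example of \cite{AMT} has $\X=[0,1]$ and logits $\eta_1=\beta_0+\beta_1x+\beta_2x^2$ and $\eta_2=\theta_1x+\theta_2x^2$. Let $\beta_0>0$ and $\beta_1,\beta_2\ge0$, and suppose that $\theta^*=(\beta_0+\beta_1,\beta_2)$ is interior to $\Theta_2$. At $\theta^*$ we have $\eta_2\ge0$. The function $w(t)=e^t/(1+e^t)^2$ decreases for $t\ge0$, so
\[
\I(x,\theta^*)=\int_0^{\beta_0(1-x)}t\,w(\eta_2(x)+t)\,dt\le\int_0^{\beta_0(1-x)}t\,w(t)\,dt\le\I(0,\theta^*)-cx.
\]
At $x=0$ the rival does not depend on $\theta$. Thus $\delta_0$ is optimum and KL-singular, and Assumption~\ref{ass:2} holds with $\rho\equiv0$. By Theorem~\ref{theo:cube}(i), the loss is only $O(\log n)$.

The situation changes when the closest rivals can be told apart. Take normal responses with unit variance, $\X=\Theta_2=[0,1]$, and means
\[
\eta_1=0,\qquad\eta_2=\theta x+(1-\theta)(1-x)+\theta(1-\theta).
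\]
Let both $\xi^*$ and $\pi$ put mass $\frac12$ at $0$ and at $1$. Then
\[
\J(\xi^*,\theta)=\frac{1+2\theta^2(1-\theta)^2}4\ge\frac14\ge\frac{x^2+(1-x)^2}4=\pi\I(x,\cdot),
\]
with equality only at the end points. It follows that $I^*=\frac14$, and that the optimum design and the least favourable prior are unique. The variables $W(0)$ and $W(1)$ are independent with variance $\frac12$. By symmetry and log-concavity, $p_{\fix}(t)=\Phi(-\sqrt2\,t)^2$. Hence
\[
q_{\seq}=-z/2,\qquad q_{\fix}=-\Phi^{-1}\big(\sqrt{1-\alpha}\big)/\sqrt2.
\]
For $\alpha=0.05$ these are $-0.822$ and $-1.382$, and $k_n/\sqrt n$ tends to approximately $2.24$.

\subsection{Practical aspects}
Once a unique optimum design satisfying Assumption~\ref{ass:2} has been computed, the $r$ variances $v(x_i^*)$ decide between the first two cases of Theorem~\ref{theo:cube}. In the singular case, the second stage \eqref{eq:stage2} is itself a KL-optimum design problem, with the observed log-likelihood ratio added to the criterion. In all cases the final test is the likelihood ratio test based on $T_n$.

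\section{Conclusions}\label{sect:end}
We have measured the distance between a KL-optimum design and the most powerful experiment of the same size. When the optimum design and the least favourable prior are unique, a loss of order $\sqrt n$ occurs exactly when the prior mixes rivals which differ under the design. Lack of identifiability of the parameter is not enough to produce it. At a non-degenerate saddle point with a unique optimum design, T-optimum designs lose $O(\log n)$ observations. For other response distributions the loss is of order $n^{1/3}$ as soon as the variances at the support points differ.

The results concern a known first model, a fixed level and a fixed number of observations. We have not determined whether $n^{-1/3}k_n$ converges in case (ii) of Theorem~\ref{theo:cube}, whether the logarithm in case (i) is necessary, or the exact coefficient of $\sqrt n$ when the optimum design is not unique.

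\end{document}
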